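# MacKay's Iteration Recovers Sparse Vectors Globally Once the Likelihood Is Tempered

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic relevance determination and the relevance vector machine are usually trained with a fixed-point iteration due to MacKay. We determine whether this iteration is globally convergent for sparse recovery. In its original form it is not: for Gaussian designs and signals as simple as $(1,1,0,\dots,0)$, an open set of initializations is trapped forever. Raising the likelihood to a power $\eta<1$ adds one term to the noise update and changes the answer. The evidence then has no spurious stationary points, and the iteration recovers every $k$-sparse vector in $\mathbb R^N$ from almost every initialization. A suitable $\eta$ achieves this with $O(k\log(eN/k))$ measurements. When the number of measurements is proportional to $N$, every $\eta<1$ works, so the transition occurs exactly at $\eta=1$. Under Gaussian noise of unknown variance, every stationary point attains the minimax rate, and the oracle rate if the coefficients are large.

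## 1 Introduction

An unknown vector $x^*\in\mathbb R^N$ has at most $k$ nonzero entries, and we observe $m<N$ measurements $y=Ax^*$, possibly with noise. Give each coordinate a Gaussian prior with its own variance. Fit these variances and the noise variance by maximizing the marginal likelihood, or *evidence*, and report the posterior mean. Does this procedure find $x^*$?

The method is known as automatic relevance determination, sparse Bayesian learning (SBL), or the relevance vector machine [9, 14, 18]. Its standard training algorithm is MacKay's multiplicative re-estimation of the variances. Wipf and Rao [18] showed in 2004 that the global maximum of the noiseless evidence is the sparsest solution. The evidence also has local maxima, however, and to our knowledge no published result says which solution MacKay's iteration reaches on a compressed sensing problem.

### 1.1 Our Contributions

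We show that the original iteration is not globally convergent, even for typical Gaussian instances (Theorem 4). We then add one term to its noise update and leave the update of the prior variances unchanged. The resulting iteration recovers all sparse vectors, whatever their magnitudes, from almost every starting point and from an optimal number of measurements (Theorem 2 and Corollary 3). A safeguarded variant converges from every starting point at an explicit linear rate. With noise, the iteration is minimax optimal without knowing the noise level (Theorem 5).

**Table 1.** Guarantees for evidence maximization with one measurement vector.

| Paper | Object analyzed | Restriction | Guarantee |
|---|---|---|---|
| Wipf and Rao [18] | Global maximum | No noise | Sparsest solution |
| Wipf and Rao [19] | Local maxima | No noise, widely separated magnitudes | Sparsest solution |
| Atchadé and Yee [3] | Thresholded maximizer | Orthogonal design | Near-minimax error |
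| **This paper** | **Tempered iteration, all stationary points** | **Bounded sparse condition number** | **Exact recovery, minimax error** |

## 2 Related Work

We draw on the theory of SBL and on the analysis of other non-convex regression methods.

**Theory of SBL.** Besides the results in Table 1, Wipf and Nagarajan [17] optimize the evidence by reweighted $\ell_1$ minimization. With uniform initial weights its first step is already the Lasso or basis pursuit. Tipping and Faul [15] give an exact coordinate update, which we use as a safeguard. Ament and Gomes [2] relate its zero-noise limit to stepwise regression and obtain recovery guarantees for that limit. For MacKay's iteration, Yu, Shen and Song [22] give rates in the denoising problem, and Balaji et al. [4] study it through majorizers. Our Lemma 1 uses the two majorizations that are standard in this literature [17]. Xiao and Slock [21] describe stationary points in a large-system limit. None of these works shows that MacKay's iterates approach $x^*$ when $m<N$.

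**Tempering and non-convex regression.** Fractional likelihoods are an established tool in Bayesian sparse regression [10]. Inflating the noise variance to sparsify SBL was studied in [13], and lowering it slowly to avoid poor solutions was discussed in [20]. Our noisy analysis follows the basic-inequality approach to local optima of non-convex penalties [8, 23]. The notion of weighted strong convexity, uniform over data-dependent weights, is from Mukhoty et al. [11], who establish it for robust regression by a covering argument. Our version is deterministic and holds for all weights with few effective degrees of freedom.

## 3 Notation

The columns of $A\in\mathbb R^{m\times N}$ are $a_1,\dots,a_N$, all nonzero, and $m<N$. A set used as a subscript selects coordinates or columns. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We take $0/0=0$ and $z^2/0=\infty$ for $z\ne0$. A *Gaussian design* has independent $\mathcal N(0,1/m)$ entries. We write $\varphi(t)=t-1-\log t\ge0$, and note that $\varphi(t)\ge(1-t)^2/2$ for $0<t\le1$.

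## 4 Problem Formulation

**Data Model.** We observe $y=Ax^*+\zeta$, where $x^*\neq0$ has support $S$ with $|S|\le k$. The noise $\zeta$ is zero except in §7.3.

**Bayesian Model.** The hyperparameters are prior variances $\gamma$ and a noise variance $\lambda$, ranging over $\mathcal D=\{(\gamma,\lambda):\gamma\ge0,\ \lambda>0\}$. Define
$$C=\lambda I+A\,\mathrm{diag}(\gamma)A^\top,\qquad u=C^{-1}y,\qquad q_j=a_j^\top u,\qquad s_j=a_j^\top C^{-1}a_j .$$
The posterior mean is $\mu_j=\gamma_jq_j$. Feature $j$ has leverage $\ell_j=\gamma_js_j\in[0,1]$, and $D=\sum_j\ell_j$ is the effective number of degrees of freedom. We have
$$y-A\mu=\lambda u,\qquad \lambda\operatorname{tr}C^{-1}=m-D .$$
In terms of the weights $w=\gamma/\lambda$, every $b\in\mathbb R^m$ satisfies
$$\lambda\,b^\top C^{-1}b=\min_z\ \|b-Az\|^2+\sum_jz_j^2/w_j. \tag{1}$$
For $b=y$ the minimizer is $\mu$, and we call the minimum $Q$.

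**Design Model.** Given an exponent $\eta\in(0,1]$, put $\nu=\eta m$ and $\tau=m-\nu$.

**Definition 1.** The design is *$(\eta,k)$-regular* if there are an integer $p>\nu$ and a number $\kappa\ge1$ such that
$$\|z\|^2/\kappa\le\|Az\|^2\le\|z\|^2\quad\text{for all }(p+k)\text{-sparse }z,$$
and $\nu\ge8Kk$, where $K=6\kappa^2p/(p-\nu)$.

The upper bound is only a normalization, since rescaling $A$ rescales the iterates. The sparse condition number $\kappa$ need not be close to one. Regularity forces $p+k\le m$, and hence $\eta<1$.

## 5 Proposed Methods

MacKay's iteration [9, 14] repeats the assignments
$$\gamma_j\leftarrow\mu_j^2/\ell_j,\qquad \lambda\leftarrow\|y-A\mu\|^2/(m-D).$$
Its difficulty lies in the noise variance.

*Small $\lambda$.* If $\lambda$ collapses early, then $D$ can approach $m$ and irrelevant features interpolate the data. These features form a nearly square, ill-conditioned system, against which the relevant features no longer stand out.

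*Large $\lambda$.* If $\lambda$ is held fixed at a large value, the posterior mean stays biased and small coefficients are never found.

Algorithm 1 avoids both situations. It guarantees $\lambda^+\ge(1-\eta)\lambda$, and it raises $\lambda$ whenever $D>\nu$. At $\eta=1$ it is exactly MacKay's iteration.

> **Algorithm 1 (tempered MacKay iteration).** Given $(\gamma,\lambda)\in\mathcal D$, repeat:
> 1. Compute $\mu$, $\ell$ and $D$.
> 2. Set $\gamma_j^+=\mu_j^2/\ell_j$ for every $j$.
> 3. Set $\lambda^+=\big(\|y-A\mu\|^2+\tau\lambda\big)/(m-D)$.

Equivalently, $\gamma_j^+=\rho_j\gamma_j$ and $\lambda^+=\rho_0\lambda$, where
$$\rho_j=\frac{q_j^2}{s_j},\qquad\rho_0=\frac{\lambda\|u\|^2+\tau}{m-D}.$$

A multiplicative update is slow to revive a variance that has become very small. Algorithm 2 therefore also tries the coordinate step of [15]. The objective $F$ is defined in §6.

> **Algorithm 2 (safeguarded variant).** In each round, form two candidates and keep the one with smaller $F$:
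> 1. One step of Algorithm 1.
> 2. The point obtained by adding $(\rho_j-1)_+/s_j$ to $\gamma_j$, where $j\ge1$ maximizes $\rho_j$.

## 6 The Iteration Is a Descent Method for a Tempered Evidence

Raise a Gaussian likelihood of variance $\eta\lambda$ to the power $\eta$ and integrate it against the prior. Up to a constant, minus twice the logarithm of the result is
$$F=\log\det C+y^\top C^{-1}y-\tau\log\lambda=\log\Lambda+\nu\log\lambda+Q/\lambda, \tag{2}$$
where $\Lambda=\det(I+A\,\mathrm{diag}(w)A^\top)\ge1$. Its derivatives are
$$\partial F/\partial\gamma_j=s_j(1-\rho_j),\qquad \partial F/\partial\log\lambda=(m-D)(1-\rho_0).$$
We call a point of $\mathcal D$ *stationary* if $\rho_0=1$ and every $\rho_j\le1$, with equality when $\gamma_j>0$. Every local minimum is stationary. At such a point,
$$y^\top C^{-1}y=\lambda\|u\|^2+D=\nu,\qquad\text{so}\qquad D\le\nu. \tag{3}$$

**Lemma 1.** Let $\eta\in(0,1]$, $y\ne0$ and $M=1+\|A\|^2\max_j\gamma_j^+/\lambda^+$. One step of Algorithm 1 satisfies $y^\top(C^+)^{-1}y\le m$ and
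$$F-F^+\ \ge\ \tau\varphi(1/\rho_0)+m\,\varphi\Big(\frac{y^\top C^{-1}y+\tau}{m}\Big)+\frac1M\sum_j\ell_j\Big(1-\frac{\rho_j}{\rho_0}\Big)^2 .$$

The proof is in Appendix A.

## 7 Convergence Analysis

We write $\mu^t$ for the posterior mean after $t$ steps and $F^0$ for the initial objective. An initialization is *uniform* if all $\gamma_j$ equal a common value $\gamma_0>0$.

**Theorem 2.** Let $A$ be $(\eta,k)$-regular and let $y=Ax^*$.

(a) $F$ has no stationary point in $\mathcal D$. Along any sequence with $F$ bounded above and $\lambda\to0$, we have $\mu\to x^*$.

(b) From Lebesgue-almost every initialization, Algorithm 1 satisfies $\mu^t\to x^*$ and
$$\limsup_t\|\mu^t-x^*\|^{1/t}\le\tau/(m-k)<1 .$$
If $a_j^\top y\ne0$ for all $j$, this also holds for almost every uniform initialization $(\gamma_0,\lambda)$.

(c) From every initialization, Algorithm 2 satisfies
$$\|\mu^t-x^*\|^2\le\kappa^2N\nu\,e^{(F^0-\alpha t)/\nu},\qquad\alpha=\min\Big\{\frac14,\ \frac{\min(\nu,p-\nu)^2}{8m}\Big\}.$$

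**Global Convergence.** Part (a) concerns the objective, so it applies to any method that optimizes it. The null set in (b) is unavoidable, because a single step with $q_j=0$ sets $\gamma_j$ to zero forever. When $p=\lceil2\nu\rceil$, part (c) gains one digit of accuracy every $O(m)$ rounds.

**Number of Measurements.** Gaussian designs are regular in two regimes.

**Corollary 3.** In each case below, a rescaled Gaussian design is $(\eta,k)$-regular with probability $1-e^{-\Omega(m)}$.

(a) $\eta=c_1/\log(eN/m)$ and $m\ge c_2\,k\log(eN/k)$, for suitable absolute constants $c_1,c_2$.

(b) $\eta\in(0,1)$ is arbitrary, $N\le Rm$, and $k\le c(\eta,R)\,m$, for some $c(\eta,R)>0$.

The choice of $\eta$ in (a) does not depend on the signal or its sparsity.

### 7.1 Proof Outline: Counting Degrees of Freedom

By (3), tempering caps the degrees of freedom at $\nu<p$. The function $w\mapsto D$ is concave. This implies that fewer than $p$ weights are large and that the remaining features together act like bounded noise. The weighted least squares problem (1) is then well conditioned, however the weights depend on the data (Appendix B).

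It follows that some feature has $\rho_j>1$, so the point cannot be stationary. A descent sequence must therefore drive $\lambda$ to zero, and this is possible only near $x^*$ (Appendix C).

### 7.2 Failure Without Tempering

**Theorem 4.** Consider the original iteration, with $\eta=1$ and $y=Ax^*$.

(a) Fix $a>1$. Let $2m\le N\le m^a$, and let $x^*$ be a fixed $(m/2)$-sparse vector with $\|x^*\|_\infty\le0.9\|x^*\|$. For a Gaussian design, with probability tending to one as $m\to\infty$, there is a nonempty open set of initializations from which $\|\mu^t-x^*\|\ge\|x^*\|/2$ for all $t$.

(b) Let $N=m+1\ge4$, and suppose any $m$ columns of $A$ are independent. There are $c>0$ and a nonempty open set of vectors $x^*$ supported on $\{1,2,3\}$ with the following property. From every uniform initialization with $\lambda\le c\gamma_0$, we have $\inf_{t\ge1}\|\mu^t-x^*\|>0$.

For $N=2m$, Corollary 3(b) and Theorem 4(a) apply to the same instances. Global convergence thus holds for each fixed $\eta<1$ and fails at $\eta=1$. The proof is in Appendix D.

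### 7.3 Dense Noise

**Theorem 5.** Let $A$ be $(\eta,k)$-regular and let $y=Ax^*+\zeta$.

(a) For arbitrary $\zeta$, every stationary point satisfies $\|\mu-x^*\|^2\le6K\|\zeta\|^2$.

(b) Suppose $\zeta\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, $p=\lceil2\nu\rceil$, and $\eta\le10^{-6}/(\kappa^4\log(eN/k))$. Let $k_0$ count the indices $j\in S$ with $|x_j^*|<\sigma/\eta$. With probability at least $1-\delta-k/N-2e^{-m/64}$, Algorithm 1 converges to a stationary point from almost every initialization, and every stationary point satisfies
$$\|\mu-x^*\|^2\le O(\kappa^4)\,\sigma^2\Big(k+\log\frac1\delta+\frac{k_0}\eta\Big).$$

**Optimality.** For bounded $\kappa$ and $\eta\asymp1/\log(eN/k)$, the error is $O(\sigma^2k\log(eN/k))$. This is the minimax rate for designs with columns of norm at most one [5]. If all coefficients are large, the error is $O(\sigma^2k)$, as for least squares on the true support. The algorithm never uses $\sigma$. Taking $\eta\asymp1/\log N$ also removes the need to know $k$, at the price of $\log N$ in place of $\log(eN/k)$.

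## 8 Conclusion and Future Work

MacKay's iteration is not globally convergent for sparse recovery, but it becomes so when the likelihood is tempered. The same change makes it statistically optimal under noise.

Two questions remain. We give no global iteration bound for Algorithm 1 without the safeguard. Also, our counterexamples choose either the initialization or the signal as a function of the design. They do not decide when the untempered iteration recovers a typical signal from a uniform start.

## A Descent on the Tempered Evidence: Supplementary Details

**Proof of Lemma 1.** Put $t=(y^\top C^{-1}y+\tau)/m$. The updates give
$$\operatorname{tr}(C^{-1}C^+)=\lambda\|u\|^2+\tau+\sum_j\gamma_jq_j^2=mt .$$
The AM–GM inequality for the eigenvalues of $C^{-1}C^+$ yields
$$\log\det C^+-\log\det C\le m\log t=y^\top C^{-1}y+\tau-m-m\varphi(t). \tag{4}$$

By (1), $y^\top(C^+)^{-1}y$ is the minimum of
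$$f(b)=\|y-A\,\mathrm{diag}(\gamma^+)^{1/2}b\|^2/\lambda^++\|b\|^2 .$$
Take $b_j=\operatorname{sign}(q_j)\sqrt{\ell_j}$, with $\operatorname{sign}(0)=1$. Then $(\gamma_j^+)^{1/2}b_j=\mu_j$ and $(\gamma_j^+)^{1/2}q_j=\rho_jb_j$. Consequently,
$$f(b)=\lambda\|u\|^2/\rho_0+D=m-\tau/\rho_0,\qquad\partial_jf(b)=2b_j(1-\rho_j/\rho_0).$$
The Hessian of $f$ is at most $2MI$, so
$$y^\top(C^+)^{-1}y\le m-\tau/\rho_0-\frac1M\sum_j\ell_j(1-\rho_j/\rho_0)^2 .$$
Add (4), and subtract $y^\top C^{-1}y+\tau\log\rho_0$ from both sides. ∎

**Lemma 6.** Let $\eta<1$ and $y\neq0$. For almost every initialization, Algorithm 1 either has $\inf_t\lambda^t=0$ or converges to a stationary point. If all $a_j^\top y\ne0$, the same holds for almost every uniform initialization.

*Proof.* Suppose $\inf_t\lambda^t>0$. Since $F\le F^0$, equation (2) bounds $\lambda$ and $\Lambda$ from above. Also $\Lambda\ge1+w_j\|a_j\|^2$, so the iterates stay in a compact subset of $\mathcal D$.

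In the coordinates $v=(\log\lambda,\sqrt\gamma)$, $F$ is real analytic on $\mathbb R^{N+1}$. Let $\Xi^2=(\rho_0-1)^2+\sum_j\gamma_j(\rho_j-1)^2$. On the compact set, the derivative formulas give $\|\nabla_vF\|=O(\Xi)$, and the updates give $\|v^+-v\|=O(\Xi)$. There $\rho_0$, $M$ and the $s_j$ are bounded above and away from zero. The first and third terms of Lemma 1 therefore give $F-F^+=\Omega(\Xi^2)$.

We use [1, Theorem 3.2]. It states that a bounded sequence converges if, for an analytic $F$ and some $c>0$, each step satisfies $F-F^+\ge c\|\nabla F\|\|v^+-v\|$, and $F^+=F$ implies $v^+=v$. Both conditions hold. The limit is a fixed point, so it has $\rho_0=1$ and $\gamma_j(\rho_j-1)=0$.

It remains to exclude $\rho_j>1$ at the limit. Let $\Phi:\mathcal D\to\mathcal D$ be the update map. Each $q_j\circ\Phi^t$ is a rational function that is continuous on $\mathcal D$. Discard the boundary of $\mathcal D$, and the zero sets of those $q_j\circ\Phi^t$ that are not identically zero. This removes a null set.

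Fix $j$. If $q_j\circ\Phi^t\equiv0$ for some $t$, then $q_j\circ\Phi^{t'}\equiv0$ for all $t'\ge t$, so $\rho_j=0$ at the limit. Otherwise $\gamma_j^t>0$ for all $t$. A limit with $\rho_j>1$ would then make $\gamma_j^t$ diverge.

For the last claim, note that $\Phi$ preserves the face $\gamma=0$, on which $q_j=a_j^\top y/\lambda\ne0$. Hence no $q_j\circ\Phi^t$ vanishes identically on the uniform initializations, and the same argument applies. ∎

## B Establishing Weighted Strong Convexity

In this appendix $A$ is $(\eta,k)$-regular. Given $w$, let $\Theta$ be the least number for which some set $B$ with $|B|\le p$ satisfies
$$\max_{j\notin B}w_j\le\Theta,\qquad\Big\|\sum_{j\notin B}w_ja_ja_j^\top\Big\|\le\Theta .$$
Fix such a set $B$. We call $\mathcal K=2\kappa(1+\Theta)$ the *weighted condition number*.

**Lemma 7.** At every point of $\mathcal D$:

(a) $\|z\|^2\le\mathcal K\big(\|Az\|^2+\sum_{j\notin U}z_j^2/w_j\big)$ for all $z$ and all sets $U$ with $|U|\le k$.

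(b) $\lambda s_j\ge1/(\mathcal K+w_j)$ for all $j$, and $m-D\ge1/\mathcal K$.

(c) $\operatorname{dist}(y,\operatorname{span}A_B)^2\le\mathcal KQ$.

*Proof.* (a) Let $T=B\cup U$ and $P=\sum_{j\notin T}z_j^2/w_j$. Both $\|z_{T^c}\|^2$ and $\|A_{T^c}z_{T^c}\|^2$ are at most $\Theta P$. Since $|T|\le p+k$,
$$\|z_T\|^2\le\kappa\big(\|Az\|+\sqrt{\Theta P}\big)^2\le\kappa(1+\Theta)(\|Az\|^2+P).$$
Adding the bound on $\|z_{T^c}\|^2$ gives (a).

(b) Use (1) with $b=a_j$, and apply (a) with $U=\{j\}$ to the $j$th unit vector minus $z$. This gives
$$\lambda s_j\ge\min_{z_j}\ (1-z_j)^2/\mathcal K+z_j^2/w_j=1/(\mathcal K+w_j).$$
Since $p<m$, some unit vector $n$ is orthogonal to $A_B$. It has $n^\top Cn\le\lambda(1+\Theta)$, so $\lambda\operatorname{tr}C^{-1}\ge1/(1+\Theta)$.

(c) Write $y-A_B\mu_B=(y-A\mu)+A_{B^c}\mu_{B^c}$ and apply Cauchy–Schwarz as in (a). ∎

**Lemma 8.** We always have $\mathcal K\le2\kappa^2N\Lambda^{1/p}$. If $D\le(p+\nu)/2$, then $\mathcal K\le K$.

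*Proof.* Let $w_{(p)}$ be the $p$th largest weight. Removing the $p$ largest weights shows that $\Theta\le Nw_{(p)}$. Keeping only those weights shows that $\Lambda\ge(1+w_{(p)}/\kappa)^p$. The first claim follows.

For the second, note that
$$D(w)=m-\operatorname{tr}\big(I+A\,\mathrm{diag}(w)A^\top\big)^{-1}$$
is concave and nondecreasing in $w$. Put $\theta=2\kappa p/(p-\nu)$, and suppose $\sum_j\min(w_j/\theta,1)\ge p$. Then $w\ge\theta\pi$ for some $\pi\in[0,1]^N$ with $\sum_j\pi_j=p$. A polytope is the convex hull of its vertices [12], and the vertices here are the indicators of sets of size $p$. By concavity and regularity,
$$D(w)\ge\min_{|T|=p}D(\theta\mathbf 1_T)\ge\frac{p\theta}{\kappa+\theta}=\frac{2p^2}{3p-\nu}>\frac{p+\nu}2 ,$$
which is a contradiction.

Hence $\sum_j\min(w_j/\theta,1)<p$, and fewer than $p$ weights are at least $\theta$. The remaining weights, divided by $\theta$, form a convex combination of indicators of sets $T$ with $|T|\le p$. Each such set has $\|A_TA_T^\top\|\le1$. So $\Theta\le\theta$, and since $\theta\ge2$ we get $\mathcal K\le3\kappa\theta=K$. ∎

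**The error identity.** Put $\Delta=\mu-x^*$ and
$$\mathcal E=\|A\Delta\|^2+\sum_{j\notin S}\mu_j^2/w_j .$$
Take the inner product of $\lambda u=\zeta-A\Delta$ with $A\Delta$, and use $\lambda q_j\mu_j=\mu_j^2/w_j$. Together with Lemma 7(a), this gives
$$\mathcal E=\langle A\Delta,\zeta\rangle-\langle\Delta_S,\lambda q_S\rangle,\qquad\|\Delta\|^2\le\mathcal K\mathcal E. \tag{5}$$
Since $\lambda s_j\le\|a_j\|^2\le1$, we also have
$$(\lambda q_j)^2\le\lambda\rho_j,\qquad\mu_j^2/w_j=\lambda\rho_j\ell_j. \tag{6}$$

## C Convergence Analysis: Supplementary Details

We prove Theorem 2 from three lemmas, which follow it. Throughout, $\zeta=0$, so that $\mathcal E\le Q$.

**Proof of Theorem 2.** (a) At a stationary point, (3) and Lemma 9 give $\nu\le2Kk$, contradicting regularity. The second assertion is part of Lemma 10.

(b) By (a) and Lemma 6, $\lambda^t\to0$ along a subsequence. By Lemma 10, the iterates that follow this subsequence tend to $\gamma=((x_j^*)^2)_j$ and $\lambda=0$. Some iterate therefore satisfies the hypothesis of Lemma 11 with $\varepsilon$ as small as we wish.

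Since $\nu>k$, we have $\tau/(m-k)<1$. For small $\varepsilon$, Lemma 11 then gives a contraction of $\varepsilon$, and also $\gamma_j^+\ge\mu_j^2\ge(x_j^*)^2/4$ on $S$. By induction it applies at all later steps. Thus $\varepsilon\to0$ at the stated rate, and so does $\|\Delta\|$.

(c) We claim that each round lowers $F$ by at least $\alpha$.

- If $D>(p+\nu)/2$, then $1/\rho_0\le(m-D)/\tau<1-(p-\nu)/(2\tau)$. The first term in Lemma 1 is at least $(p-\nu)^2/(8m)$.
- If $y^\top C^{-1}y<\nu/2$, the second term in Lemma 1 is at least $\nu^2/(8m)$.
- Otherwise Lemma 9 gives $\max_j\rho_j\ge2$. Adding $h$ to $\gamma_j$ changes $F$ by $\log(1+hs_j)-hq_j^2/(1+hs_j)$. The coordinate step therefore lowers $F$ by $\varphi(\rho_j)\ge\varphi(2)>1/4$.

Minimizing the last two terms of (2) over $\lambda$ with $Q$ fixed gives $F\ge\log\Lambda+\nu\log(Q/\nu)+\nu$. By (5), Lemma 8 and $p>\nu$,
$$\|\Delta\|^2\le2\kappa^2N\Lambda^{1/\nu}Q\le2\kappa^2N\nu\,e^{F/\nu-1}.$$
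Substituting $F\le F^0-\alpha t$ finishes the proof. ∎

**Lemma 9.** If $D\le(p+\nu)/2$, then $y^\top C^{-1}y\le2Kk\bar\rho$, where $\bar\rho=\max_{j\ge1}\rho_j$.

*Proof.* By (5), (6) and Lemma 8, $\mathcal E\le\sqrt{\lambda\bar\rho k}\sqrt{K\mathcal E}$. So $\mathcal E\le K\lambda\bar\rho k$, and
$$\lambda\,y^\top C^{-1}y=Q=\mathcal E+\sum_{j\in S}\lambda\rho_j\ell_j\le(K+1)\lambda\bar\rho k .\qquad∎$$

**Lemma 10.** Along any sequence with $F\le F^0$ and $\lambda\to0$, we have $\mathcal K(Q+\lambda)\to0$. This holds for any $y$. If $y=Ax^*$, then also $\mu\to x^*$, $\gamma_j^+\to(x_j^*)^2$ and $\lambda^+\to0$.

*Proof.* By (2), $\Lambda\le e^{F^0}\lambda^{-\nu}$ and $Q\le\lambda(F^0+\nu\log(1/\lambda))$. Lemma 8 gives
$$\mathcal K(Q+\lambda)=O\big(\lambda^{1-\nu/p}\log(1/\lambda)\big)\to0 .$$
If $y=Ax^*$, then $\|\Delta\|^2\le\mathcal KQ$ by (5). Lemma 7(b) gives
$$\mu_j^2\le\gamma_j^+\le\mu_j^2+\mathcal K\mu_j^2/w_j\le\mu_j^2+\mathcal KQ,\qquad\lambda^+\le\mathcal K(Q+\tau\lambda).\qquad∎$$

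**Lemma 11.** Let $\varepsilon=\lambda+\sum_{j\notin S}\gamma_j$ and $L=16\kappa\sum_{j\in S}(x_j^*)^{-2}$. If $\gamma_j\ge(x_j^*)^2/4$ on $S$, then
$$\|\Delta\|^2\le2\kappa L\varepsilon^2,\qquad\varepsilon^+\le\Big(\frac\tau{m-k}+\kappa L\varepsilon\Big)\varepsilon .$$

*Proof.* Let $E=\lambda I+\sum_{j\notin S}\gamma_ja_ja_j^\top\preceq\varepsilon I$ and $J=u^\top Eu$. From $Cu=y$ we get $Eu=-A_S\Delta_S$, so $\|\Delta_S\|^2\le\kappa\varepsilon J$. Moreover,
$$J=-\sum_{j\in S}\frac{\mu_j\Delta_j}{\gamma_j}\le-\sum_{j\in S}\frac{x_j^*\Delta_j}{\gamma_j}\le\sqrt{L\varepsilon J},$$
so $J\le L\varepsilon$. Since $\|\mu_{S^c}\|^2\le\varepsilon J$, the first bound follows.

Let $\Pi$ be the projection onto the orthogonal complement of $\operatorname{span}A_S$. From $C\preceq\varepsilon I+\sum_{j\in S}\gamma_ja_ja_j^\top$ we get $C^{-1}\succeq\Pi/\varepsilon$. Hence $\operatorname{tr}C^{-1}\ge(m-k)/\varepsilon$, and $s_j\ge1/(\kappa\varepsilon)$ for $j\notin S$. Therefore
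$$\varepsilon^+=\frac{\lambda\|u\|^2+\tau}{\operatorname{tr}C^{-1}}+\sum_{j\notin S}\frac{\gamma_jq_j^2}{s_j}\le\frac{\tau\varepsilon}{m-k}+\kappa\varepsilon J .\qquad∎$$

**Proof of Corollary 3.** (a) By [6, Theorem 9.2], there is an absolute $c>0$ such that, with probability $1-e^{-\Omega(m)}$,
$$\tfrac12\|z\|^2\le\|Az\|^2\le\tfrac32\|z\|^2$$
for all $z$ with at most $cm/\log(eN/m)$ nonzero entries. Take $c_1=c/3$, $\kappa=3$ and $p=\lceil2\nu\rceil$, so that $K\le108$. For large $c_2$ we have $\nu\ge864k$, and then $p+k\le3\nu$.

(b) With probability at least $1-e^{-m/2}$, we have $\|A\|\le L_0=2+\sqrt R$ [16]. Put $n_0=\lfloor(1+\eta)m/2\rfloor$. Take an $\epsilon$-net of the unit sphere on each support of size $n_0$. There are at most $2^{Rm}(3/\epsilon)^{n_0}$ net points in total.

By the chi-square lower tail, each net point has $\|Az\|\le2L_0\epsilon$ with probability at most $(4L_0\epsilon)^m$. For small $\epsilon=\epsilon(\eta,R)$, the union bound is below $e^{-m}$. All $n_0$-sparse unit vectors then satisfy $L_0\epsilon\le\|Az\|\le L_0$, so we may take $\kappa=\epsilon^{-2}$.

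For $k\le(1-\eta)m/8$, the choice $p=n_0-k$ gives $p-\nu\ge(1-\eta)m/4$ and $K\le24\kappa^2/(1-\eta)$. It remains only to require $k\le\eta m/(8K)$. ∎

## D Failure Without Tempering: Supplementary Details

Here $\tau=0$. A trap exists whenever $y$ is very close to the span of $m-1$ columns.

**Lemma 12.** Suppose all $\|a_j\|\le1$. Let $|T|=m-1$, let $n$ be a unit normal to $\operatorname{span}A_T$, and write $y=A\xi+\omega n$ with $\xi$ supported on $T$. Suppose $\delta\in(0,1]$ is a lower bound on $\sigma_{\min}(A_T)$, on $|\xi_j|$ for $j\in T$, and on $|n^\top a_j|$ for $j\notin T$. Put $\chi_0=\delta^6/(8m)$, and assume $\omega^2\le\chi_0/2$. Then the set
$$\mathcal T=\big\{y^\top C^{-1}y\le m,\quad n^\top Cn\le\chi_0,\quad\gamma_j\ge\delta^2/4\ \text{ for }j\in T\big\}$$
has nonempty interior and is invariant under the iteration. On it, $\|\mu-\xi\|\le\delta/2$.

*Proof.* An interior point is obtained by taking $\lambda=3\chi_0/4$, with $\gamma_T$ large and $\gamma_{T^c}$ small.

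Fix a point of $\mathcal T$. Let $E=\lambda I+\sum_{j\notin T}\gamma_ja_ja_j^\top$, $J=u^\top Eu$ and $\chi=n^\top En=n^\top Cn$. Then
$$\|E\|\le\lambda+\sum_{j\notin T}\gamma_j\le\frac{\chi}{\delta^2}\le\frac{\delta^4}{8m},\qquad J+\sum_{j\in T}\gamma_jq_j^2=y^\top C^{-1}y\le m .$$
Since $Eu=A_T(\xi-\mu)_T+\omega n$, we get $\|(\xi-\mu)_T\|^2\le\|E\|J/\delta^2\le\delta^2/8$. Also $\|\mu_{T^c}\|^2\le J\sum_{j\notin T}\gamma_j\le\delta^4/8$. Thus $\|\mu-\xi\|\le\delta/2$, and $\gamma_j^+\ge\mu_j^2\ge\delta^2/4$ on $T$.

Let $u'$ be the projection of $u$ onto $\operatorname{span}A_T$. Then $\|u'\|^2\le\|q_T\|^2/\delta^2\le4m/\delta^4$. The vector $E^{1/2}u$ has inner product $\omega$ with $E^{1/2}n$, and differs from $E^{1/2}u'$ by a multiple of $E^{1/2}n$. Hence
$$J\le\omega^2/\chi+\|E\|\|u'\|^2\le\omega^2/\chi+1/2 .$$
Cauchy–Schwarz gives $s_j\ge(n^\top a_j)^2/\chi$ and $\operatorname{tr}C^{-1}\ge1/\chi$. Therefore
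$$n^\top C^+n\le\chi J\le\omega^2+\chi/2\le\chi_0 .$$
Finally, $y^\top(C^+)^{-1}y\le m$ by Lemma 1. ∎

**Proof of Theorem 4(a).** Normalize $\|x^*\|=1$. Then $y\sim\mathcal N(0,I/m)$ is independent of the columns outside $S$. Fix an integer $d>3a+7$. Implied constants may depend on $d$.

Outside $S$, choose a set $V$ of $m-1-d$ columns and $d$ further disjoint groups of $b=\lfloor m/(2d)\rfloor$ columns each. A *candidate* $T$ consists of $V$ and one column from each group. It has $\omega\sim\mathcal N(0,1/m)$, independently of $A_T$. Call it *close* if $|\omega|\le\epsilon=b^{-d}$. The expected number of close candidates is $O(\sqrt m)$.

*Step 1: a close candidate exists.* Condition on $y$ and $A_V$. With probability tending to one, $r=\operatorname{dist}(y,\operatorname{span}A_V)$ lies in $[m^{-1},m^{-1/4}]$. A candidate's normal is uniform on a sphere in dimension $d+1$, so the candidate is close with probability $\pi\asymp\epsilon/r$. The number $Z$ of close candidates therefore has $\mathbb EZ\asymp1/r\to\infty$.

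Two candidates that share no group column are independent. Suppose two distinct candidates share some, and let $r'$ be the distance from $y$ to the span of all their common columns. This span has codimension at least two, so $\Pr(r'\le tr)=O(t^2)$. Given the common columns, the two candidates are independent, and each is close with probability $O(\min(1,\epsilon/r'))$. Integrating, both are close with probability $O(\pi^2\log m)$.

At most a $d/b$ fraction of pairs share a group column. Hence
$$\operatorname{Var}Z\le\mathbb EZ+O\Big(\frac{\log m}m\Big)(\mathbb EZ)^2 ,$$
and Chebyshev's inequality gives $Z\ge1$ with probability tending to one.

*Step 2: all close candidates are well conditioned.* Drop the previous conditioning. Fix a candidate, condition only on its $\omega$, and put $\delta_0=1/(m^2N)$.

- The distance from a column of $A_T$ to the span of the others is below $t$ with probability at most $mt^2/2$. Since $\sigma_{\min}(A_T)$ is at least the least such distance divided by $\sqrt m$, we have $\Pr(\sigma_{\min}(A_T)<\delta_0)\le m^3\delta_0^2$.
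- For $j\notin T$, the vector $a_j-x_j^*y$ is independent of $(y,A_T)$ and is isotropic Gaussian with variance at least $0.19/m$. So $\Pr(|n^\top a_j|<\delta_0)=O(\delta_0\sqrt m)$.
- For $j\in T$, $\xi_j$ is the inner product of $y$ with a row of the pseudoinverse of $A_T$. That row is orthogonal to $n$ and has norm at least $1/\|a_j\|$. So $\Pr(|\xi_j|<\delta_0)=O(\delta_0\sqrt m)$.

These failure probabilities sum to $O(1/m)$. The expected number of close candidates that fail any of the conditions is thus $O(m^{-1/2})$.

*Step 3: the trap.* With probability tending to one, all $\|a_j\|\le2$. Apply Lemma 12 to $(A/2,y/2)$ and a close candidate, with $\delta=\delta_0/2$. This rescaling changes only the scale of $\lambda$. Our choice of $d$ ensures $\epsilon^2\le\delta^6/(16m)$ for large $m$. Since $\xi$ vanishes on $S$, every point of the trap has $\|\mu-x^*\|\ge1-\delta/2\ge1/2$. ∎

**Proof of Theorem 4(b).** Rescale so that all $\|a_j\|\le1$. The kernel of $A$ is spanned by a vector $v$ with no zero entry. Let $T=\{1,4,5,\dots,N\}$, and set
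$$\xi_1=\frac1{v_1}\sum_{j\ge4}v_j^2,\qquad\xi_2=\xi_3=0,\qquad\xi_j=-v_j\quad(j\ge4).$$
Then $x^\circ=\xi+v$ is supported on $\{1,2,3\}$. Since $\xi\perp v$, the vector $\xi$ is the minimum-norm solution of $Az=Ax^\circ$. Choose $\delta<|v_2|$ so that the hypotheses of Lemma 12 hold strictly for $y=Ax^\circ$, where $\omega=0$.

The first iterate from a uniform initialization depends only on $x^*$ and $\lambda/\gamma_0$, and it extends continuously to $\lambda/\gamma_0=0$. At $(x^\circ,0)$ it equals $\gamma_j^+=\xi_j^2/\ell_j$ and $\lambda^+=0$. By continuity and Lemma 1, it lies in the trap for all $x^*$ near $x^\circ$ and all small $\lambda/\gamma_0>0$. From then on $|\mu_2^t|\le\delta/2$, whereas $|x_2^*|>\delta$. ∎

## E Dense Noise: Supplementary Details

**Proof of Theorem 5.** At a stationary point, (3) and Lemma 8 give $Q=\lambda\nu$ and $\mathcal K\le K$. By (6),
$$|\lambda q_j|\le\sqrt\lambda,\qquad\lambda q_j\mu_j=\mu_j^2/w_j=\lambda\ell_j .$$
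With $D_0=\sum_{j\notin S}\ell_j$, we thus have $\mathcal E=\|A\Delta\|^2+\lambda D_0$.

(a) From (5), $\sqrt{\mathcal E}\le\|\zeta\|+\sqrt{K\lambda k}$. Hence
$$\lambda\nu=\|\zeta-A\Delta\|^2+\lambda D\le2\|\zeta\|^2+2\mathcal E+\lambda k\le6\|\zeta\|^2+5Kk\lambda .$$
Since $\nu\ge8Kk$, this gives
$$\lambda\le16\|\zeta\|^2/\nu. \tag{7}$$
Therefore $\mathcal E\le(1+\sqrt2)^2\|\zeta\|^2$ and $\|\Delta\|^2\le6K\|\zeta\|^2$.

(b) Here $K\le12\kappa^2$ and $p+k\le3\nu$. The hypothesis on $\eta$ implies
$$\eta\log(eN/k)\le1/(2048K^2). \tag{8}$$

*The noise event.* Put $g=A^\top\zeta$ and $t=2\sigma\sqrt{\log(eN/k)}$. With the stated probability, all of the following hold:

1. $\|\zeta\|^2\le2\sigma^2m$.
2. $\operatorname{dist}(\zeta,\operatorname{span}A_T)^2\ge\sigma^2m/4$ whenever $|T|\le p+k$.
3. $\|g_S\|\le\sigma\big(\sqrt k+\sqrt{2\log(1/\delta)}\big)$.
4. $\sum_j(|g_j|-t)_+^2\le\sigma^2k$.

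Items 1 and 3 are chi-square tail bounds [7], where item 3 uses $\|A_S\|\le1$. In item 2, each of the at most $(eN/k)^{3\nu}$ sets of size $p+k$ fails with probability at most $e^{-m/32}$. Item 4 follows from Markov's inequality, since each summand has mean at most $\sigma^2e^{-t^2/(2\sigma^2)}\le\sigma^2k^2/N^2$.

*Convergence.* Item 2 with $T=B\cup S$, together with Lemma 7(c), gives $\mathcal KQ\ge\sigma^2m/4$ throughout $\mathcal D$. By Lemmas 1 and 10, $\inf_t\lambda^t>0$. Lemma 6 then gives convergence to a stationary point. At every stationary point, the same inequality and (7) yield
$$\frac{\sigma^2}{4K\eta}\le\lambda\le\frac{32\sigma^2}\eta. \tag{9}$$

*Coordinates outside $S$.* Lemma 7(b) gives $w_j\le\ell_j(K+w_j)$. Hence
$$\mu_j^2=\lambda w_j\ell_j\le K\lambda\ell_j^2+\ell_j\mu_j^2 .$$
Take square roots, sum over $j\notin S$, and use $\lambda D_0\le\mathcal E$ and $\|\Delta\|^2\le K\mathcal E$:
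$$\|\Delta_{S^c}\|_1\le\sqrt{K\lambda}\,D_0+\sqrt{D_0}\,\|\Delta\|\le2\sqrt{K/\lambda}\;\mathcal E .$$
By (8) and (9), $t\|\Delta_{S^c}\|_1\le\mathcal E/4$. With item 4, this gives
$$\langle\Delta,g\rangle\le\big(\|g_S\|+\sigma\sqrt k\big)\|\Delta\|+\mathcal E/4. \tag{10}$$

*Coordinates in $S$.* Suppose $|x_j^*|\ge\sigma/\eta$. If $|\mu_j|\ge\sigma/(2\eta)$, then $|\lambda q_j|\le\lambda/|\mu_j|\le64\sigma$. Otherwise $|\Delta_j|\ge\sigma/(2\eta)$, and (8) and (9) give
$$|\lambda q_j|\le\sqrt\lambda\le2\sqrt{32\eta}\,|\Delta_j|\le|\Delta_j|/(4K).$$
The remaining $k_0$ coordinates have $|\lambda q_j|\le\sqrt\lambda$. Altogether,
$$|\langle\Delta_S,\lambda q_S\rangle|\le\big(64\sigma\sqrt k+\sqrt{\lambda k_0}\big)\|\Delta\|+\mathcal E/4. \tag{11}$$

Substituting (10) and (11) into (5) gives
$$\|\Delta\|\le2K\big(\|g_S\|+65\sigma\sqrt k+\sqrt{\lambda k_0}\big).$$
Item 3, the bound (9) and $K\le12\kappa^2$ complete the proof. ∎
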